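# Deterministic Online Matching with Vertex Locking Below Competitive Ratio 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transmitter which pays for its energy must decide which packets to send now and which to save for later. Coté, Meyerson, Roytman, Shindler and Tagiku modeled this as online maximum-weight matching with vertex locking, and showed that following an optimal plan is 2-competitive. To our knowledge, no better deterministic ratio was known for general edge weights. We give a deterministic polynomial-time algorithm with ratio $2\cos(\pi/7)<1.802$ for arbitrary non-negative weights and an unknown locking order.

We then let each locking node take a set of packets, valued by any monotone gross substitutes function. The same ratio is attainable deterministically, although here we do not bound the running time.

Finally, if each packet is useful to at most two such nodes, a memoryless algorithm attains the golden ratio $\phi\approx1.618$, which is optimal for deterministic algorithms. Without this restriction, the exact deterministic ratio remains open between $\phi$ and $2\cos(\pi/7)$.

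## 1 Introduction

Saving energy usually means postponing work. Sending many packets at once is expensive, so a transmitter would like to move some of them to a quieter time. But that time may become busy, and the packets may lose value while they wait. An online scheduler must price this risk without knowing what will arrive.

Coté *et al.* [4] isolated this difficulty in a matching problem. Packets arrive online with weighted edges to a known set of transmission slots. The slots *lock* one at a time, and a match becomes permanent only when its slot locks. The weights are arbitrary, so they can express deadlines, convex energy costs, changing channels, and any dependence of value on completion time.

The algorithm of [4] always follows a maximum-weight plan and is 2-competitive. However, the same ratio is obtained by committing each packet to a slot on arrival and letting each slot keep its best packet [8]. No deterministic algorithm of that kind can beat 2 [12]. The known guarantee therefore gains nothing from the freedom to wait, which is the defining feature of the model. In this paper, we show that this freedom does help, with no assumption on the weights.

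Our first problem is the matching problem itself, for which we obtain deterministic ratio $2\cos(\pi/7)<1.802$. The algorithm discounts the future, and it records a *debt* for each packet which passes up an opportunity. Part of the debt is deducted from the packet's weights in all later plans. Each debt can then be paid in one of two ways: from the deduction if the packet is sent, and from the value of the plan if it is not. As a consequence, we beat ratio 2 for multi-speed packet scheduling with convex energy costs and arbitrary time-dependent values.

Our second problem allows a slot to carry a set of packets, valued by a monotone gross substitutes function. Examples include the best assignment of packets to several channels, and the best subset obeying a matroid constraint. We obtain the same ratio using equilibrium prices, but make no claim about running time. Some restriction on the valuations is needed, since fractionally subadditive valuations admit no constant deterministic ratio (Appendix A).

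Finally, we consider gross substitutes instances in which each packet is useful to at most two slots. Here the optimal deterministic ratio is exactly $\phi=(1+\sqrt5)/2$. We have not been able to decide whether $\phi$ is attainable in general.

### 1.1 Related Work

Vertex locking was introduced in [4]. Rajaraman, Vaze and Reddy [17] applied it to the age and quality of information. They obtained ratio 2 for it and for a submodular generalization, which includes our second problem (see also [15]). Ashlagi *et al.* [1] studied a closely related special case, which they call constrained bipartite graphs, in the context of ride sharing. They gave two algorithms of ratio 2 and a deterministic lower bound of $\phi$.

Any algorithm for edge-weighted matching with free disposal [8] also works under vertex locking. Randomized algorithms of this kind beat 2 against an oblivious adversary [6], and the recent result of [7] gives ratio $5/3$. This route cannot give a deterministic improvement.

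Much more is known for standard packet scheduling, where each packet has one value, there is one slot per time step, and energy is free. Kesselman *et al.* [14] gave ratio 2, and ratio $\phi$ for windows of at most two steps. Hajek [11] proved a lower bound of $\phi$. Englert and Westermann [5] obtained $2\sqrt2-1\approx1.828$, and Veselý, Chrobak, Jeż and Sgall [19] reached $\phi$. These analyses use the fact that a waiting packet can always be sent immediately for its full value, which fails for general weights.

We take two ideas from [19]: weighing the immediate gain against the value of the remaining plan, and including a backup plan in the potential function. Lemma 1 is a form of Shapley's substitutes property [18]. Section 3 uses standard facts about gross substitutes, which we state there.

## 2 Matching with Vertex Locking to Optimize Benefit

We refer to the arriving nodes as packets and to the locking nodes as slots. Tentative matches do not affect the objective, so the problem of [4] can be stated as follows.

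**Problem 1 (Online Maximum-Weight Matching with Vertex Locking).** *A finite set of slots is given. Events of two kinds occur in an unknown order. When a packet $a$ arrives, it reveals a weight $w_{ab}\ge0$ for each unlocked slot $b$. When a slot $b$ locks, we must either match it to an unmatched packet which has arrived, or leave it empty forever. Every slot eventually locks. The goal is to maximize the weight of the matching.*

An algorithm is $R$-competitive if $R\cdot ALG\ge OPT$ on every input. In this section $R=2\cos(\pi/7)$. This number is a root of $x^3-x^2-2x+1$, which means that

$$(R-1)(R-1/R)=1. \tag{1}$$

We write $x(S)=\sum_{a\in S}x_a$ and $t^+=\max\{t,0\}$. A maximum over no packets is zero.

Let $N$ be the set of packets which have arrived, $Q\subseteq N$ those already matched, and $P=N-Q$ the pending ones. Each packet has a *debt* $\alpha_a$, which is zero on arrival and never decreases. Its *charge* is

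$$c_a=\alpha_a/R\quad(a\in P),\qquad c_a=\alpha_a\quad(a\in Q).$$

For $S\subseteq N$, let $F(S)$ be the maximum weight of a matching between $S$ and the unlocked slots, under the weights $w_{ab}-c_a$. Thus $F(P)$ is the value of our plan. The value $F(N)$ also allows the packets we have spent, which the optimum may still hold.

When a slot $b$ locks, we remove it from the unlocked slots and then compute

$$m_a=c_a+F(N)-F(N-a)\quad(a\in N),\qquad g_a=c_a+F(P)-F(P-a)\quad(a\in P).$$

With these numbers fixed, the algorithm takes three steps.

1. Give each $a\in P$ the price $\theta_a=\big(g_a+(\alpha_a-m_a)^+\big)/R$, and let $q=\max_{a\in P}(w_{ab}-\theta_a)^+$. If $q>0$, match $b$ to a packet attaining this maximum.
2. Let $r=\max_{a\in N}(w_{ab}-m_a)^+$ and $\beta_b=\max\{q,r\}$.
3. For every $a\in N$, replace $\alpha_a$ by $\max\{\alpha_a,\,w_{ab}-\beta_b\}$.

Each lock requires $O(|N|)$ maximum-weight matching computations.

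Step 3 makes $(\alpha,\beta)$ a feasible dual solution. We will bound its cost using

$$C=\sum_{b\text{ locked}}\beta_b+\alpha(Q)+\big[F(N)-F(P)\big]+\Gamma,\qquad \Gamma=\max_{S\subseteq P}\big[\alpha(S)-(R-1)F(S)\big]. \tag{2}$$

The bracket in $C$ measures what the spent packets could still add to the plan. The term $\Gamma$ measures the pending debt which the plan fails to secure.

For $a\in S$, define the *threshold* $\mu(a,S)\ge0$ to be the value that $F(S)-F(S-a)$ would have if $c_a$ were zero. It does not depend on $c_a$, and

$$F(S)=F(S-a)+\big(\mu(a,S)-c_a\big)^+. \tag{3}$$

**Lemma 1.** *The threshold $\mu(a,S)$ does not decrease when other packets have their charges raised or are removed from $S$. In particular, $F$ is submodular.*

*Proof.* Treat removal as an infinite charge. Let $c\le c'$ be charge vectors with $c_a=c'_a=0$. Let $M$ be optimal for $S$ under $c$, and let $M'$ be optimal for $S-a$ under $c'$. If $M$ misses $a$, the threshold under $c$ is zero and we are done.

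Otherwise, exchange the edges of $M$ and $M'$ along the maximal alternating path starting at $a$. This moves $a$ from the first matching to the second. Packets inside the path remain covered by both matchings. If the other end of the path is a packet, it moves from the second matching to the first, where its charge is no larger. Hence

$$F_c(S-a)+F_{c'}(S)\ge F_c(S)+F_{c'}(S-a),$$

which is the first claim. Submodularity follows from (3). □

**Lemma 2.** *An arrival does not increase $C$.*

*Proof.* By submodularity, the new packet adds no more to $F(N)$ than to $F(P)$. It has no debt and $F$ is monotone, so $\Gamma$ is unchanged. □

**Lemma 3.** *When a slot locks, $C$ increases by at most $R$ times the weight gained by the algorithm.*

*Proof.* Lemma 1 gives $c_a\le m_a\le g_a$ for $a\in P$. Therefore

$$(\alpha_a-m_a)^+\le\alpha_a-c_a=(R-1)c_a\le(R-1)g_a,$$

and so $\theta_a\le g_a$. Setting $\rho=\max_{a\in P}(w_{ab}-g_a)^+$, we obtain $\rho\le q$ and $\rho\le r$. We divide the event into three stages.

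*Removing the slot.* A matching either leaves $b$ empty or gives it one packet. So removing $b$ lowers the value of a set $S$ by

$$\max_{a\in S}\Big(w_{ab}-c_a-\big[F(S)-F(S-a)\big]\Big)^+,$$

where $F$ is evaluated without $b$. This equals $r$ for $S=N$ and $\rho$ for $S=P$. By submodularity it is at most $\rho$ for every $S\subseteq P$, so $\Gamma$ increases by at most $(R-1)\rho$. Including the new term $\beta_b$, the increase in $C$ is at most

$$\beta_b-r+R\rho=(q-r)^++R\rho\le(q-\rho)+R\rho\le Rq.$$

*Making the match.* If $q=0$, this stage is empty. Otherwise the chosen packet $a$ moves from $P$ to $Q$, and its charge rises from $c_a$ to $\alpha_a$. Then:

- $\alpha(Q)$ increases by $\alpha_a$;
- $F(N)$ decreases by $\min\{\alpha_a,m_a\}-c_a$, by (3);
- $F(P)$ decreases by $g_a-c_a$;
- $\Gamma$ does not increase, since its maximum now ranges over fewer sets.

So $C$ increases by at most $g_a+(\alpha_a-m_a)^+=R\theta_a$. The first two stages together cost at most $R(q+\theta_a)=Rw_{ab}$.

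*Raising the debts.* We raise them one at a time and show that $C$ never increases. Suppose the debt of $a$ rises to $\alpha'_a=w_{ab}-\beta_b>\alpha_a$, and let $\delta$ be the resulting increase in its charge.

Since $\beta_b\ge r$, we have $\alpha_a<\alpha'_a\le m_a$. Thus $m_a$ exceeded the charge of $a$ when it was computed, and by (3) it equaled $\mu(a,N)$. Charges have only risen since then, so the current threshold is at least $m_a$. The new charge is at most $m_a$, and hence $F(N)$ decreases by exactly $\delta$.

If $a\in Q$, this cancels the increase in $\alpha(Q)$, and nothing else changes.

If $a\in P$, then $F(P)$ decreases by at most $\delta$, so it remains to consider $\Gamma$. Since $\alpha_a<m_a$ and $\beta_b\ge q$, we have $\alpha'_a\le\theta_a=g_a/R$. Also $g_a\ge m_a$, so $g_a$ equaled $\mu(a,P)$ when it was computed. By Lemma 1, we now have $\mu(a,S)\ge g_a\ge R\alpha'_a$ for every $S\subseteq P$ containing $a$. After the raise, (3) and (1) give

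$$(R-1)\big[F(S)-F(S-a)\big]\ge(R-1)(R\alpha'_a-\alpha'_a/R)=\alpha'_a.$$

The maximum defining $\Gamma$ is therefore attained by a set which omits $a$. The raise does not affect such a set, so $\Gamma$ has not increased. □

**Theorem 1.** *The algorithm is $2\cos(\pi/7)$-competitive for Problem 1.*

*Proof.* Initially $C=0$, so Lemmas 2 and 3 give $C\le R\cdot ALG$ throughout. Once every slot has locked, $F$ is identically zero and $\Gamma=\alpha(P)$. Thus $C=\alpha(N)+\sum_b\beta_b$. Step 3 ensures $\alpha_a+\beta_b\ge w_{ab}$ whenever $a$ arrived before $b$ locked. Summing over the optimum matching gives $OPT\le C$. □

The analysis of this algorithm is tight. A lone packet with weight just above $1/R$ to the first slot and weight 1 to the second is matched to the first.

We now apply the reduction of [4]. Consider a finite time horizon and a finite maximum speed. On arrival, packet $a$ reveals a value $v_a(t)\ge0$ for each step $t$ at which it may be sent. Sending $k$ packets at step $t$ costs energy $\xi_t(k)$, where $\xi_t$ is a known convex non-decreasing function with $\xi_t(0)=0$.

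**Corollary 1.** *In this model, there is a deterministic $2\cos(\pi/7)$-competitive algorithm for maximizing value minus energy.*

*Proof.* Create a slot $(t,i)$ for the $i$-th transmission at step $t$. If $a$ may be sent at step $t$, give it weight $\big(v_a(t)-\xi_t(i)+\xi_t(i-1)\big)^+$ to this slot; otherwise give it weight zero. At step $t$, lock the slots of that step in any order.

Every schedule yields a matching whose weight is at least its profit. Conversely, our algorithm uses only edges of positive weight, and by convexity the marginal costs of any $k$ slots of step $t$ sum to at least $\xi_t(k)$. So our profit is at least the weight of our matching. □

## 3 Multi-Packet Slots with Gross Substitutes

A set function $v$ with $v(\emptyset)=0$ is *gross substitutes* if the following holds for all real price vectors $x\le x'$. For every maximizer $Y$ of $v(Y)-x(Y)$, some maximizer at prices $x'$ contains all the elements of $Y$ whose prices did not change.

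**Problem 2 (Online Allocation with Locking).** *Packets arrive and slots lock as in Problem 1. Each slot $b$ has a monotone gross substitutes valuation $v_b$, which we can evaluate on sets of packets that have arrived. When $b$ locks, we give it a set $X$ of pending packets and gain $v_b(X)$. The goal is to maximize the total gain.*

Problem 1 is the case $v_b(X)=\max_{a\in X}w_{ab}$. We use three standard facts [2, 10, 13, 15, 16]. In [16] they appear for M$^\natural$-concave functions, which form the same class [9].

- **(G1)** Gross substitutes functions are submodular. The class is closed under restriction, positive scaling, subtraction of additive functions, and the merge $Z\mapsto\max_{Y\subseteq Z}[u(Y)+v(Z-Y)]$.
- **(G2)** If $v$ is gross substitutes, then $h(x)=\max_Y[v(Y)-x(Y)]$ satisfies $h(x\wedge x')+h(x\vee x')\le h(x)+h(x')$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.
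- **(G3)** (Equilibrium prices.) If $u$ and $W$ are gross substitutes on $S$ and $c\in\mathbb R^S$, then

$$\max_{X\cap Z=\emptyset}\big[u(X)+W(Z)+c(S-X-Z)\big]=\min_{x\ge c}\Big(\max_X\big[u(X)-x(X)\big]+\max_Z\big[W(Z)+x(S-Z)\big]\Big).$$

We set up the analysis with two parameters, so that Section 4 can reuse it. Let $R>1$ and $0\le\sigma\le1$ satisfy

$$(R-1)(R-\sigma)\ge1. \tag{4}$$

The charges are now $c_a=\sigma\alpha_a$ on $P$ and $c_a=\alpha_a$ on $Q$. Let $W(Z)$ be the best value obtainable by dividing $Z$ among the unlocked slots. It is monotone, and gross substitutes by (G1). Put

$$F(S)=\max_{Z\subseteq S}\big[W(Z)-c(Z)\big],$$

and define $C$ by (2). When $b$ locks, we will raise some debts to new values $\alpha'$ and then set

$$\beta_b=\max_{Y\subseteq N}\big[v_b(Y)-\alpha'(Y)\big].$$

**Lemma 4.** *An arrival does not increase $C$. Once every slot has locked, $OPT\le C$.*

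*Proof.* Applying (G2) to $W$, with very large prices outside $S$, shows that $F$ is submodular. So the proof of Lemma 2 applies. At the end $C=\alpha(N)+\sum_b\beta_b$. If the optimum gives $Y_b$ to slot $b$, then $v_b(Y_b)\le\beta_b+\alpha(Y_b)$, and these sets are disjoint. □

Now suppose a slot $b$ with valuation $v$ locks. From here on, $W$ and $F$ exclude $b$, and $F^{\rm old}$ denotes the function $F$ before $b$ was removed. For $S\subseteq N$ define

$$h_S(x)=\max_{Y\subseteq S}\big[v(Y)-x(Y)\big],\qquad E_S(x)=\max_{Z\subseteq S}\big[W(Z)+x(S-Z)\big],\qquad J_S=h_S+E_S.$$

The function $h_S$ is non-increasing. The function $E_S$ is non-decreasing, with slope at most 1 in each coordinate. Both satisfy the inequality of (G2), and hence so does $J_S$. By the definitions and (G3),

$$F(S)+c(S)=E_S(c),\qquad F^{\rm old}(S)+c(S)=\min_{x\ge c}J_S(x). \tag{5}$$

Fix a vector $p\ge c$ attaining this minimum for $S=N$. We say that a slot *wants* a packet if it values that packet alone positively. By submodularity and monotonicity, an unwanted packet adds nothing to any set.

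**Lemma 5.** *Let $X\subseteq P$ and $y,\theta\in\mathbb R^P$ with $y\ge c$. Put $e_a=(\alpha_a-\min\{p_a,y_a\})^+$ for $a\in P$, and suppose that*

*(a) $E_P(y)=E_{P-X}(c)+y(X)$;*

*(b) $0\le\theta\le y$, and $\theta_a\le y_a/R$ whenever $e_a=0$.*

*For each packet wanted by $b$, set*

$$\alpha'_a=p_a\quad(a\in Q),\qquad \alpha'_a=\max\big\{\alpha_a,\min\{p_a,\theta_a\}\big\}\quad(a\in P).$$

*Leave the other debts unchanged, and then move $X$ from $P$ to $Q$. The total increase in $C$ due to the lock is at most $R\,h_P(\theta)+y(X)+e(X)$.*

*Proof.* Write $q=h_P(\theta)$ and $P'=P-X$. The function $F$ uses the old charges $c$, while $F'$ uses the new charges $c'\ge c$.

*The term $\Gamma$.* For $T\subseteq P'$, the inequality $y\ge c$ gives $E_P(y)\ge E_{P'-T}(c)+y(T)+y(X)$. Together with (a) and (5), this yields $F(P')-F(P'-T)\ge y(T)-c(T)$. By submodularity,

$$F(S)-F(S-T)\ge y(T)-c(T)\qquad\text{for all }T\subseteq S\subseteq P'. \tag{6}$$

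Consequently, for $S\subseteq P'$,

$$F^{\rm old}(S)=\max_{T\subseteq S}\big[v(T)-c(T)+F(S-T)\big]\le F(S)+h_P(y)\le F(S)+q. \tag{7}$$

Suppose the debt of $a\in P'$ rises. Then $\alpha_a<\min\{p_a,\theta_a\}\le\min\{p_a,y_a\}$, so $e_a=0$ and $\alpha'_a\le y_a/R$. By (4), we get $\alpha'_a\le(R-1)(y_a-c'_a)$.

Now take any $S\subseteq P'$, and let $T$ consist of its members whose debts rise. By (6),

$$F'(S)\ge F(S)-c'(T)+c(T)\ge F(S-T)+y(T)-c'(T).$$

Using (7) for the set $S-T$, we conclude that

$$\alpha'(S)-(R-1)F'(S)\le\alpha(S-T)-(R-1)F(S-T)\le\Gamma+(R-1)q.$$

Thus $\Gamma$ increases by at most $(R-1)q$.

*The other terms.* Let $J^*=\min_{x\ge c}J_P(x)$. Debts and charges agree on matched packets, so by (5) the other terms of $C$ increase by

$$\Delta=\big[\beta_b+E_N(c')-E_{P'}(c')\big]-\big[J_N(p)-J^*\big].$$

Choose $K$ larger than $v(N)$, $W(N)$ and every $p_a$. Define

$$t_a=\max\big\{\theta_a,\min\{\alpha_a,y_a\}\big\}\quad(a\in P),\qquad t_a=K\quad(a\in Q),\qquad z=p\wedge t.$$

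Then $z\ge c$, and $\theta\le t\le y$ on $P$. Also $z_a\le\alpha'_a$ for every packet wanted by $b$, so $\beta_b\le h_N(z)$.

We next compare $c'$ with $z$. If the debt of $a$ rises, then $c'_a\le\alpha'_a\le z_a$. If it does not rise and $a\notin X$, then $c'_a=c_a\le z_a$. If it does not rise and $a\in X$, then

$$c'_a=\alpha_a=\min\{\alpha_a,p_a,y_a\}+e_a\le z_a+e_a.$$

Hence $E_N(c')\le E_N(z)+e(X)$. By (a), we also have $E_{P'}(c')\ge E_{P'}(c)=E_P(y)-y(X)$. These bounds give

$$\Delta\le J_N(z)-J_N(p)+J^*-E_P(y)+y(X)+e(X).$$

Every non-negative vector $x$ which equals $K$ on $Q$ satisfies $J_N(x)=J_P(x)+K|Q|$. This applies to both $t$ and $p\vee t$. By (G2),

$$J_N(z)-J_N(p)\le J_N(t)-J_N(p\vee t)=J_P(t)-J_P(p\vee t)\le q+E_P(y)-J^*.$$

The last step uses $\theta\le t\le y$ on $P$ and $p\vee t\ge c$. So $\Delta\le q+y(X)+e(X)$. Adding the increase in $\Gamma$ proves the lemma. □

**Theorem 2.** *Problem 2 admits a deterministic $2\cos(\pi/7)$-competitive algorithm.*

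*Proof.* Take $R=2\cos(\pi/7)$ and $\sigma=1/R$, so that (4) holds by (1). At each lock, we find an input for Lemma 5 whose cost bound equals $R\,v(X)$.

For $y\in\mathbb R^P$ with $y\ge c$, let $e(y)$ be the vector defined in Lemma 5, and put

$$D_y(x)=R\,h_P\!\left(\frac{x+e(y)}{R}\right)+E_P(x).$$

We claim that some $y$ minimizes its own function $D_y$ over $x\ge c$. Choose $L$ larger than $R\,v(N)$ and every $c_a$. Lowering a coordinate from above $L$ to $L$ does not increase $D_y$, so it suffices to minimize over the box $\prod_{a\in P}[c_a,L]$. The function $D_y(x)$ is jointly continuous and is convex in $x$. The map sending $y$ to the set of minimizers in the box therefore has a closed graph and non-empty convex values. Kakutani's fixed point theorem gives the claim.

Fix such a $y$, and let $e=e(y)$ and $\theta=(y+e)/R$. The algorithm gives $b$ a set $X\subseteq P$ maximizing

$$R\,v(X)-e(X)+E_{P-X}(c),$$

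and updates the debts as in Lemma 5. These choices depend only on packets which have arrived.

By (G3) with $u=Rv-e$, this maximum equals $R\,h_P(\theta)+E_P(y)$. On the other hand,

$$R\,v(X)-e(X)-y(X)\le R\,h_P(\theta),\qquad E_{P-X}(c)+y(X)\le E_P(y). \tag{8}$$

The sum of these two inequalities is an equality, so both are tight. The second is condition (a). Condition (b) holds because $e_a\le\alpha_a-c_a=(R-1)c_a\le(R-1)y_a$.

By Lemma 5 and the first equality in (8), the lock increases $C$ by at most $R\,v(X)$. Lemma 4 now gives $OPT\le C\le R\cdot ALG$. □

## 4 Packets with Two Opportunities

The charges on pending packets are needed because an indebted packet may be spent while other slots still rely on it. We now consider a case where this cannot happen.

**Problem 3 (Two-Opportunity Allocation).** *This is Problem 2 with the restriction that each packet is wanted by at most two of the slots which are unlocked when it arrives.*

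A slot may represent an entire time step, with many channels and packet-dependent weights. The two opportunities of a packet need not be consecutive.

### 4.1 Lower Bound

The following bound is known [1, 11]. We include the short proof to show that it applies here.

**Lemma 6.** *No deterministic algorithm for Problem 1, 2 or 3 has competitive ratio below $\phi$.*

*Proof.* A packet arrives with weight $1/\phi$ to slot $b_1$ and weight 1 to slot $b_2$, and then $b_1$ locks. If the algorithm uses $b_1$, nothing else arrives, and the ratio is $\phi$. Otherwise a second packet arrives with weight 1 to $b_2$, and the ratio is at least $1+1/\phi=\phi$. □

### 4.2 Algorithmic Result

When a slot with valuation $v$ locks, we give it a set $X$ of pending packets which maximizes

$$\phi\,v(X)+W(P-X).$$

As before, $W$ is the best value obtainable from the remaining slots. Since $W$ is monotone, we can and do choose $X$ to contain only packets which the locking slot wants. This rule uses nothing about the past except the set of pending packets.

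**Theorem 3.** *This algorithm is $\phi$-competitive for Problem 3, which is optimal among deterministic algorithms.*

*Proof.* Take $R=\phi$ and $\sigma=0$, which satisfy (4). Debts now appear only in the analysis.

We make one change in the bookkeeping. If we spend a packet which no remaining slot wants, we leave it in $P$. Such a packet has no effect on $W$ or on any later choice, and the proof of Lemma 4 is unaffected.

Consider a lock. By (G3) with $u=\phi v$, there is a vector $y\ge0$ on $P$ which minimizes $\phi\,h_P(y/\phi)+E_P(y)$, and the minimum equals $\phi\,v(X)+W(P-X)$. We may assume that $y_a=0$ whenever no remaining slot wants $a$. Indeed, lowering this coordinate to zero reduces $E_P$ by exactly $y_a$ and increases the other term by at most $y_a$. As in (8), we obtain

$$\phi\,v(X)=\phi\,h_P(y/\phi)+y(X),\qquad E_P(y)=W(P-X)+y(X).$$

Let $X_1$ consist of the packets of $X$ which some remaining slot wants. These are the packets that move to $Q$. We have $y(X_1)=y(X)$ and $E_{P-X_1}(0)=W(P-X_1)=W(P-X)$. So Lemma 5 applies to $X_1$, with $\theta=y/\phi$.

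Each packet of $X_1$ is wanted by the locking slot and by a remaining slot. Therefore no slot which locked earlier, after the packet's arrival, wanted it. Its debt is still zero, so $e(X_1)=0$.

It follows that $C$ increases by at most $\phi\,h_P(y/\phi)+y(X)=\phi\,v(X)$. Lemma 4 gives the upper bound, and Lemma 6 gives optimality. □

## A Lower Bound for Fractionally Subadditive Valuations

A valuation is *fractionally subadditive* if it is a maximum of non-negative additive functions [3]. Submodular valuations still allow ratio 2 [15, 17], but this larger class allows no constant.

**Theorem 4.** *If Problem 2 is extended to fractionally subadditive valuations, then every deterministic algorithm has competitive ratio at least $\sqrt n/2$ on some instance with $n$ packets.*

*Proof.* Let $\varepsilon=1/\sqrt n$. For $i=1,\dots,n$, packet $a_i$ arrives and then slot $b_i$ locks. This slot wants only $a_i$, with value $\varepsilon$. Call $a_i$ *sold* if the algorithm gives it to $b_i$, and let $T_i$ consist of $a_i$ and all packets sold earlier.

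One further slot locks last, with valuation $v(Y)=\max_i|Y\cap T_i|$. For $j>i$, the set $T_j\cap\{a_1,\dots,a_i\}$ is contained in $T_i$. So the restriction of $v$ to the first $i$ packets is determined when $a_i$ arrives.

Suppose $k$ packets are sold. Each $T_i$ contains at most one unsold packet, so $ALG\le1+\varepsilon k$. The optimum can give all the sold packets to the last slot, or give each packet to its own slot. Hence $OPT\ge\max\{k,\sqrt n\}$, and

$$ALG\le\varepsilon(\sqrt n+k)\le2\varepsilon\cdot OPT.\qquad\square$$
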